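# The optimal triangular standard forms for linear systems and the sharp loss of the Kaczmarz-Tanabe method on independent equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang wrote a Kaczmarz sweep over $m$ consistent equations in the standard form $y_{k+1}=y_k+A^TC^TM(b-Ay_k)$, where $M$ normalizes the rows and $C$ is a stored unit upper triangular matrix. In this paper, we determine how much can be gained by storing a different triangular matrix. For every $A$ without zero rows, we find the least one-step contraction factor $\gamma$ over all upper triangular $C$, and also the least factor with unit diagonal. The best asymptotic factor of the associated symmetric method is $\gamma^2$, whereas for almost every $A$ two forward steps with a suitable triangular $C$ (with free diagonal) are exact. For linearly independent rows, we prove that the contraction factor $\sigma$ of the Kaczmarz-Tanabe method satisfies
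$$1-\sigma^2\ge \frac{1-\gamma^2}{11\,m^{\alpha}},\qquad \alpha=\frac2\pi\arcsin\gamma .$$
Explicit examples show that this is sharp up to an absolute constant, uniformly in $m$ and in the upper bound imposed on $\gamma$. Neither relaxation nor reordering of the rows lowers the exponent in this one-step estimate.

## 1. Introduction

Algebraic reconstruction in computerized tomography leads to a linear system
$$Ax=b,\qquad A=(a_1,\dots,a_m)^T\in\mathbb R^{m\times n}.$$
Throughout, the system is consistent and $A$ has no zero row. The Kaczmarz method projects the iterate onto the hyperplanes $a_j^Tx=b_j$ in turn, and the Kaczmarz-Tanabe method [1, 2] takes a whole sweep as one step. Let
$$P_j=I-\frac{a_ja_j^T}{\|a_j\|^2},\qquad Q=P_m\cdots P_1,\qquad M=\operatorname{diag}(\|a_1\|^{-2},\dots,\|a_m\|^{-2}).$$
Kang [3] showed that the sweep has the *standard form*
$$y_{k+1}=y_k+A^TC^TM(b-Ay_k),\tag{1.1}$$
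where $C$ is a particular unit upper triangular matrix $\Omega$, called the compatible matrix. Kang proposed to compute $\Omega$ once and keep it in the imaging device.

For any $C$, the error $e_k=y_k-A^\dagger b-P_{N(A)}y_0$ lies in $\mathcal V=N(A)^\perp$ and satisfies
$$e_{k+1}=X_Ce_k,\qquad X_C=(I-A^TC^TMA)|_{\mathcal V}.$$
We call the spectral norm $\|X_C\|$ the *contraction factor*. The convergence theory in [3] rests on the following result.

**Theorem 1.1** ([2], [3, Theorem 1.1]). *For $C=\Omega$ we have $\|e_{k+1}\|\le\sigma\|e_k\|$, where $\sigma=\|Q|_{\mathcal V}\|<1$.*

Once a triangular matrix is stored in full, the cost of (1.1) does not depend on its entries. We therefore ask which triangular matrix is best, and how far $\Omega$ is from it. Triangularity means that the coefficient of $a_j$ in the update uses only the first $j$ residuals. The class contains the Kaczmarz sweeps with arbitrary relaxation parameters. It also contains the Landweber, Cimmino and CAV methods, for which $C$ is diagonal.

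Let $\gamma=\gamma(A)$ be the least contraction factor in this class. Our results are as follows.

- For every $A$, $\gamma$ is the largest contraction factor of a two-block Kaczmarz sweep obtained by cutting the list of rows once. With unit diagonal there is a similar three-block formula (Theorem 2.2).
- The best symmetric method has asymptotic factor $\gamma^2$. For almost every $A$, two forward steps can be exact. If no step may increase the error, then $k$ steps leave at least the factor $\cos((2k-1)\arccos\gamma)$, as long as this angle is at most $\pi/2$ (Section 3).
- For $m\ge2$, $0<q<1$ and $\alpha=\frac2\pi\arcsin q$,
$$\frac{1-q^2}{11\,m^\alpha}\ \le\ \inf\big\{1-\sigma^2:\ \operatorname{rank}A=m,\ \gamma(A)\le q\big\}\ \le\ \frac{16(1-q^2)}{m^\alpha}\tag{1.2}$$
(Theorems 4.5 and 6.2). The rank condition cannot be dropped.

Earlier estimates concern the Kaczmarz sweep itself. Its triangular representation goes back to Björck and Elfving [4]; see also [5]. For unit rows write $AA^T=I+L+L^T$ with $L$ strictly lower triangular, and let $\lambda$ be the least positive eigenvalue of $AA^T$. Improving on [6, 7], Yu and Diakonikolas [8] recently proved
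$$1-\sigma^2\ge\frac{\lambda}{\lambda+\|L\|^2}.\tag{1.3}$$
On our extremal matrices, with $q$ fixed, the right side is $O(m^{-3\alpha})$, while (1.2) gives the true order $m^{-\alpha}$. For independent rows, the angle bound of Smith, Solmon and Wagner [9] gives $1-\sigma^2\ge(1-\gamma^2)^{m-1}$. A termwise estimate in the identity of Xu and Zikatanov [10] gives $1-\sigma^2\ge(1-\gamma^2)/m$. We know of no earlier bound in terms of $\gamma$ with the sharp exponent.

Several of our tools are classical. Theorem 2.2 applies the principle behind Arveson's distance formula [11], and its proof uses Parrott's one-step extension [12]. The passage from an angle condition to analytic functions with values in a sector comes from Helson and Szegő [13]. Power weights, which underlie our examples, are a standard source of conditional bases; see [14, 15]. The main new steps are Lemmas 4.3 and 4.4, which control the triangular part of $AA^T$ without a logarithmic loss, and the construction that makes (1.2) uniform in $q$.

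Section 2 finds the optimal triangular matrices, and Section 3 treats symmetric and multi-step iterations. Section 4 compares $\Omega$ with the optimum. Section 5 gives an algorithm, and Section 6 contains the examples.

## 2. The optimal triangular standard forms and their contraction factors

Rescaling the rows changes $C$ by a diagonal similarity, which preserves triangularity and the diagonal. We therefore assume unit rows, so that $M=I$, unless stated otherwise. All matrices acting on errors are regarded as operators on $\mathcal V$.

Put $G=AA^T=I+L+L^T$. In a sweep started with error $e$, the $j$th projection subtracts $s_ja_j$, where $(I+L)s=Ae$, and it lowers the squared norm by $s_j^2$. Hence
$$Q=I-A^T(I+L)^{-1}A,\qquad \|e\|^2-\|Qe\|^2=\|(I+L)^{-1}Ae\|^2.\tag{2.1}$$

**Definition 2.1.** For $0\le j\le m$, let $E_j$ and $F_j$ be the orthogonal projections onto
$$\{x\in\mathcal V:\ a_i^Tx=0\text{ for }i\le j\}\quad\text{and}\quad\{x\in\mathcal V:\ a_i^Tx=0\text{ for }i>j\},$$
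respectively. In particular, $E_0=F_m=I$ and $E_m=F_0=0$.

**Theorem 2.2.** *For every $A$ without zero rows,*
$$\gamma:=\min_{C\text{ upper triangular}}\|X_C\|=\max_{1\le j\le m}\|F_jE_j\|,$$
$$\gamma_1:=\min_{C\text{ unit upper triangular}}\|X_C\|=\max_{1\le j\le m}\|F_jP_jE_{j-1}\|.$$

*Proof.* Put $\Theta_j=E_j$ in the first case and $\Theta_j=E_{j-1}$ in the second. Since $P_jE_j=E_j$, the claimed minimum is $\tau=\max_j\|F_jP_j\Theta_j\|$ in both cases. We have
$$X_C=I-\sum_{j=1}^m a_jw_j^T,\qquad w_j=\sum_{i\le j}C_{ij}a_i .$$
The vectors $w_j\in\mathcal V$ that can occur are exactly those with
$$\Theta_jw_j=\Theta_ja_j.\tag{2.2}$$
Now $F_ja_i=0$ for $i>j$, and $\Theta_jw_i=0$ for $i<j$. Thus
$$F_jX_C\Theta_j=F_jP_j\Theta_j,\tag{2.3}$$
which gives $\|X_C\|\ge\tau$.

Conversely, put $X_0=I$ and $X_j=X_{j-1}-a_jw_j^T$. We choose $w_j$ successively so that (2.2) holds and $\|F_jX_j\|\le\tau$. The inequality is trivial for $j=0$, and for $j=m$ it proves the theorem.

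If $F_ja_j=0$, then $F_j=F_{j-1}$ and we take $w_j=a_j$. Otherwise put $f=F_ja_j/\|F_ja_j\|$, so that $F_j=F_{j-1}+ff^T$. Write $\Theta=\Theta_j$ and
$$\Delta=\tau^2I-X_{j-1}^TF_{j-1}X_{j-1}\succeq0,\qquad h=\Theta P_jf .$$
We have $X_{j-1}\Theta=\Theta$ and $F_{j-1}P_j=F_{j-1}$. So, for $x=\Theta x$,
$$(h^Tx)^2+\|F_{j-1}X_{j-1}x\|^2=\|F_jP_jx\|^2\le\tau^2\|x\|^2 .$$
This means $hh^T\preceq\Theta\Delta\Theta$. Consequently $z=(\Theta\Delta\Theta)^\dagger h$ satisfies $z=\Theta z$, $\Theta\Delta z=h$ and $z^T\Delta z\le1$. The vector $\ell=\Delta z$ then satisfies $\Theta\ell=h$ and, by the Cauchy-Schwarz inequality, $\ell\ell^T\preceq\Delta$. Define
$$w_j=\frac{X_{j-1}^Tf-\ell}{a_j^Tf}.$$
Then $\Theta w_j=\Theta(f-P_jf)/(a_j^Tf)=\Theta a_j$, which is (2.2). Also $f^TX_j=\ell^T$ and $F_{j-1}X_j=F_{j-1}X_{j-1}$. Therefore
$$X_j^TF_jX_j=X_{j-1}^TF_{j-1}X_{j-1}+\ell\ell^T\preceq\tau^2I.\qquad\square$$

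**Remark 2.3.** Clearly $\gamma\le\gamma_1\le\sigma<1$. The operator $F_jE_j$ describes an exact projection onto the first $j$ equations, followed by an exact projection onto the others. Each cut is thus an obstruction, and a single triangular matrix does as well as the worst cut allows.

## 3. The symmetric and multi-step forms and their convergence

The *symmetric method* associated with $C$ follows (1.1) by the backward step $y\mapsto y+A^TMC(b-Ay)$. Its error operator is $X_C^TX_C$. For $C=\Omega$ this is $Q^TQ$. It has the same spectral radius as the symmetric Kaczmarz-Tanabe iteration of [3], which merely omits the repeated projection $P_1$. Writing $\rho$ for the spectral radius, we have $\rho(X_C^TX_C)=\|X_C\|^2$, and Theorem 2.2 gives the following.

**Corollary 3.1.** *The least asymptotic convergence factor of the symmetric method is $\gamma^2$ over upper triangular $C$, and $\gamma_1^2$ over unit upper triangular $C$.*

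Two forward steps can do much better. Let $\Pi$ be the permutation matrix that reverses the order of the coordinates.

**Theorem 3.2.** *For almost every $A\in\mathbb R^{m\times n}$ there is an upper triangular $C$ with $X_C^2=0$. This holds, in particular, whenever all leading principal minors of $AA^T\Pi$ are nonzero.*

*Proof.* Under the condition on the minors, $G\Pi=L_1U$ with $L_1$ lower and $U$ upper triangular, both invertible. Thus $G=L_1\Pi L_2$, where $L_2=\Pi U\Pi$ is lower triangular. Define a lower triangular matrix $Y$ as the direct sum of the blocks
$$\begin{pmatrix}1&0\\2&-1\end{pmatrix}$$
on the index pairs $(j,m+1-j)$, $j\le m/2$, and of the entry $1$ at the middle index if $m$ is odd. On each pair,
$$I-\Pi Y=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},$$
so $(I-\Pi Y)^2=0$. Take $C^T=L_2^{-1}YL_1^{-1}$. Then $I-GC^T=L_1(I-\Pi Y)L_1^{-1}$ and
$$AX_C^2=(I-GC^T)^2A=0 .$$
Since $A$ is injective on $\mathcal V$, we get $X_C^2=0$.

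In general, apply this to the first $p=\min\{m,n\}$ rows and pad $C$ with zeros. When the condition holds for these rows, they span $\mathcal V$. The condition is invariant under row scaling, and the minors are polynomials in the entries of $A$. They are nonzero when the Gram matrix is $I+\Pi/2$, because every principal submatrix of $\Pi$ has its eigenvalues in $\{0,1,-1\}$. Hence they are nonzero almost everywhere. $\square$

**Remark 3.3.** Exceptional matrices exist. Let $G$ be positive definite, tridiagonal and irreducible, and let $Ae_0=(0,\dots,0,1)^T$. Then $k$ triangular steps change $e_0$ only by a combination of the last $k$ rows. The coefficient of $a_1$ in $e_0$ is $(G^{-1})_{1m}\ne0$, so at least $m$ steps are needed.

The first step in Theorem 3.2 may increase the error. If this is forbidden, $\gamma$ limits longer iterations as well. The angle argument below resembles the proof that Grover's search is optimal [16].

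**Theorem 3.4.** *Let $\gamma=\cos\theta$ with $0<\theta<\pi/2$, and let $(2k-1)\theta\le\pi/2$. If $C_1,\dots,C_k$ are upper triangular and $\|X_{C_i}\|\le1$ for all $i$, then*
$$\|X_{C_k}\cdots X_{C_1}\|\ge\cos((2k-1)\theta).$$
*For all such $\theta$ and $k$, equality is attained with $m=n=2$.*

*Proof.* Choose $j$ and unit vectors $u=E_ju$, $v=F_jv$ with $u^Tv=\cos\theta$. Write $X_i=X_{C_i}$. By (2.3), $v^TX_iu=\cos\theta$ for every $i$. Define isometries $\widehat X_i:\mathcal V^i\to\mathcal V^{i+1}$ by
$$\widehat X_i(x,w)=\big(X_ix,\ (I-X_i^TX_i)^{1/2}x,\ w\big),\qquad x\in\mathcal V,\ w\in\mathcal V^{i-1},$$
and identify $\mathcal V$ with the first component. Then $\angle(\widehat X_iu,v)=\theta$. For a unit vector $\xi$, the triangle inequality on the sphere gives
$$\angle(\widehat X_i\xi,v)\le\angle(\xi,u)+\theta\le\angle(\xi,v)+2\theta .$$
By induction, $\angle(\widehat X_k\cdots\widehat X_1u,v)\le(2k-1)\theta$. Hence $v^TX_k\cdots X_1u\ge\cos((2k-1)\theta)$.

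For equality, put $u_\beta=(\cos\beta,\sin\beta)^T$ and take $a_1\perp u_0$, $a_2\perp u_\theta$. A $2\times2$ matrix $X$ comes from an upper triangular $C$ exactly when $u_\theta^TXu_0=\cos\theta$. For $k=1$ use Theorem 2.2. For $k\ge2$ take $X_1=u_{2\theta}u_0^T$ and $X_k=u_\theta u_{-\theta}^T$, and let the other $X_i$ be the rotation by $2\theta$. $\square$

## 4. The loss of the Kaczmarz-Tanabe method on independent equations

In this section the rows of $A$ are linearly independent. For $q\in[0,1)$ we write
$$c=\sqrt{1-q^2},\qquad \alpha=\frac2\pi\arcsin q,\tag{4.1}$$
and for $x\in\mathbb C^m$ we put $\|x\|_G^2=x^*Gx$.

**Lemma 4.1.** *Suppose that $T\in\mathbb R^{m\times m}$ satisfies $\|I-A^TTA\|\le q$ on $\mathcal V$. The rows need not be normalized. Then $T$ is invertible, and $R=c^2T^{-1}$ satisfies*
$$|x^*(R-G)y|\le q\|x\|_G\|y\|_G,\qquad x,y\in\mathbb C^m.\tag{4.2}$$

*Proof.* The matrix $A^TG^{-1/2}$ maps $\mathbb R^m$ isometrically onto $\mathcal V$. So the hypothesis says that $B=G^{1/2}TG^{1/2}$ satisfies $\|I-B\|\le q$, or equivalently
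$$B+B^T\succeq B^TB+c^2I.\tag{4.3}$$
In particular $B$ is invertible. Multiplying by $c^2B^{-T}$ on the left and by $B^{-1}$ on the right shows that $c^2B^{-1}$ also satisfies (4.3). Thus $\|I-G^{-1/2}RG^{-1/2}\|\le q$. $\square$

If $\gamma\le q$, there is consequently a real *lower triangular* $R$ satisfying (4.2). Let $x'\in\operatorname{span}(a_1,\dots,a_j)$ and $x''\in\operatorname{span}(a_{j+1},\dots,a_m)$. When (4.2) is applied to their coefficient vectors, the term containing $R$ vanishes. We obtain
$$|\langle x',x''\rangle|\le q\|x'\|\|x''\|,\qquad\text{and hence}\qquad \|x'\|,\ \|x''\|\le c^{-1}\|x'+x''\|.\tag{4.4}$$

We first show that the unit diagonal costs at most a factor two.

**Corollary 4.2.** *For independent rows, $1-\gamma_1^2\ge(1-\gamma^2)/(1+\gamma^2)$.*

*Proof.* Take $q=\gamma$. Let $x=E_{j-1}x$ and $y=F_jP_jx$, and put $d=x-P_jx$, $d'=P_jx-y$. Then $d$ is a multiple of $a_j$, $d'$ lies in the span of the later rows, and $\|d\|^2+\|d'\|^2=\|x\|^2-\|y\|^2$.

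Split $y=y_1+y_2+y_3$ along the rows before $j$, row $j$, and the rows after $j$. Since $x\perp y_1$, $P_jx\perp y_2$ and $y\perp y_3$, (4.4) gives
$$\|y\|^2=-\langle d,y_1\rangle-\langle d',y_1+y_2\rangle\le\frac qc\|y\|(\|d\|+\|d'\|).$$
Thus $c^2\|y\|^2\le2q^2(\|x\|^2-\|y\|^2)$. By Theorem 2.2, $\gamma_1^2\le2q^2/(1+q^2)$. $\square$

The optimal matrix enters through $R$, while the Kaczmarz-Tanabe method is determined by $H=\frac12I+L$. The next lemma puts both into one matrix.

**Lemma 4.3.** *Let $R$ satisfy (4.2), and let $g\ne0$ be a complex number with $\cos(\arg g)\ge q$. Then*
$$\Phi(g,R,H)=\begin{pmatrix}g&1\\1&1/g\end{pmatrix}\otimes R-2c^2\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes H$$
*has positive semidefinite Hermitian part.*

*Proof.* After a congruence with $\operatorname{diag}(|g|^{-1/2}I,|g|^{1/2}I)$, we may assume $g=e^{i\beta}$. For $\xi=(x,y)\in\mathbb C^{2m}$ put $\nu=\|x\|_G^2+\|y\|_G^2$ and $t=\operatorname{Re}x^*Gy$, so that $2|t|\le\nu$. Since $H+H^T=G$,
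$$\operatorname{Re}\xi^*\Phi\xi=\operatorname{Re}\,(x+gy)^*R(gx+y)-2c^2t .$$
Direct expansion gives
$$\operatorname{Re}\,(x+gy)^*G(gx+y)=\nu\cos\beta+2t,$$
$$\tfrac12\big(\|x+gy\|_G^2+\|gx+y\|_G^2\big)=\nu+2t\cos\beta .$$
By (4.2), therefore,
$$\operatorname{Re}\xi^*\Phi\xi\ge\nu\cos\beta+2t-q(\nu+2t\cos\beta)-2c^2t=(\cos\beta-q)(\nu-2qt)\ge0.\qquad\square$$

For a lower triangular matrix $Y$, let $Y(z)$ be the lower triangular matrix with entries $Y_{ij}z^{i-j}$. For $0<r<1$, let $G_r=H(r)+H(r)^T$, whose entries are $G_{ij}r^{|i-j|}$.

**Lemma 4.4.** *If $\gamma\le q$, then for $0<r<1$ and $x,y\in\mathbb R^m$,*
$$\big(x^T(I+L(r))y\big)^2\le\Big(\frac{1+r}{1-r}\Big)^{\alpha}\,(x^TG_rx)\,\|y\|^2.$$

*Proof.* Take a real lower triangular $R$ satisfying (4.2). For $0<\kappa<1$ define
$$g(z)=\Big(\frac{1+\kappa z}{1-\kappa z}\Big)^{1-\alpha},\qquad \Psi(z)=\Phi\big(g(z),R(z),H(z)\big).$$
The function $\Psi$ is analytic near the closed unit disk and real on $[-1,1]$. Moreover $|\arg g(z)|\le(1-\alpha)\pi/2$, so $\cos(\arg g(z))\ge q$. For $|z|=1$, the matrices $R(z)$ and $H(z)$ are the conjugates of $R$ and $H$ by the unitary matrix $\operatorname{diag}(z,\dots,z^m)$. Lemma 4.3 thus gives $\Psi(z)+\Psi(z)^*\succeq0$ on the unit circle.

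For $r_1,r_2\in[0,1)$, Cauchy's formula gives
$$\int_{|z|=1}\frac{\Psi(z)+\Psi(z)^*}{(1-r_1\bar z)(1-r_2z)}\,\frac{|dz|}{2\pi}=\frac{\Psi(r_1)+\Psi(r_2)^T}{1-r_1r_2}.$$
By the Cauchy-Schwarz inequality, all $\xi,\eta\in\mathbb R^{2m}$ therefore satisfy
$$\big(\eta^T(\Psi(r)+\Psi(0)^T)\xi\big)^2\le\frac4{1-r^2}\,\big(\eta^T\Psi(r)\eta\big)\big(\xi^T\Psi(0)\xi\big).\tag{4.5}$$

Write $g=g(r)$ and choose $\eta=(x,-gx)$, $\xi=(y,-y)$. The symmetric $2\times2$ coefficient of $R(z)$ annihilates $(1,-g(z))^T$, and $g(0)=1$. So every term containing $R$ disappears. Using $H(0)=\frac12I$, we find
$$\eta^T(\Psi(r)+\Psi(0)^T)\xi=2c^2(1+g)\,x^T(I+L(r))y,$$
$$\eta^T\Psi(r)\eta=2c^2g\,x^TG_rx,\qquad \xi^T\Psi(0)\xi=2c^2\|y\|^2.$$
Substitution in (4.5) proves the desired inequality with the constant
$$\frac{4g}{(1+g)^2(1-r^2)}.$$
Let $\kappa\to1$ and put $s=(1+r)/(1-r)$. In the limit $g=s^{1-\alpha}\le s$, and the constant equals
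$$\frac sg\Big(\frac{1+1/s}{1+1/g}\Big)^2\le s^\alpha.\qquad\square$$

**Theorem 4.5.** *Suppose that $A$ has $m$ linearly independent rows, and that some upper triangular $C$ has $\|X_C\|\le q<1$. Then the Kaczmarz-Tanabe method satisfies*
$$1-\sigma^2\ge\frac{1-q^2}{11\,m^\alpha},\qquad\alpha=\frac2\pi\arcsin q.$$

*Proof.* Let $r=(4m-1)/(4m+1)$ and $D=\operatorname{diag}(1,r,\dots,r^{m-1})$. Then $I+L(r)=D(I+L)D^{-1}$ and $\|D\|\le1$. Applying Lemma 4.4 to $D^{-1}x$ and $Dy$ gives
$$\big(x^T(I+L)y\big)^2\le(4m)^\alpha\,(x^TD^{-1}G_rD^{-1}x)\,\|y\|^2 .$$
The $(i,j)$ entry of $D^{-1}G_rD^{-1}$ is $G_{ij}r^{-2(\min(i,j)-1)}$. Hence, by (4.4),
$$x^TD^{-1}G_rD^{-1}x=\|A^Tx\|^2+\sum_{j=1}^{m-1}\big(r^{-2j}-r^{-2(j-1)}\big)\Big\|\sum_{i>j}x_ia_i\Big\|^2\le\frac{r^{-2(m-1)}}{c^2}\,x^TGx .$$
Here $r^{-2(m-1)}\le\exp\frac{4(m-1)}{4m-1}\le\mathrm e$, and $4^\alpha\mathrm e<11$. Maximizing over unit vectors $y$, we obtain
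$$(I+L)(I+L)^T\preceq11\,m^\alpha c^{-2}\,G .$$
Invert this inequality and use (2.1). For $e\in\mathcal V$,
$$\|e\|^2-\|Qe\|^2\ge\frac{c^2}{11\,m^\alpha}\,e^TA^TG^{-1}Ae=\frac{c^2}{11\,m^\alpha}\|e\|^2.\qquad\square$$

**Remark 4.6.** The number $\sigma^2$ is the asymptotic factor of the symmetric Kaczmarz-Tanabe method. For independent rows, replacing $\Omega$ by the best triangular matrix therefore enlarges the spectral gap of that method by a factor of at most $11\,m^{(2/\pi)\arcsin\gamma}$.

## 5. The related algorithm

The proof of Theorem 2.2 is constructive. In the following procedure the rows are normalized and expressed in an orthonormal basis of $\mathcal V$.

**Algorithm 1. The calculation of an optimal matrix $C$.**

1. Set $\Theta_j=E_j$ for a free diagonal, or $\Theta_j=E_{j-1}$ for a unit diagonal. Set $\tau=\max_j\|F_jP_j\Theta_j\|$ and $X=I$.
2. For $j=1,\dots,m$:
   - If $F_ja_j=0$, set $w=a_j$.
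   - Otherwise set $f=F_ja_j/\|F_ja_j\|$, $\Delta=\tau^2I-X^TF_{j-1}X$, and
   $$w=\frac{X^Tf-\Delta(\Theta_j\Delta\Theta_j)^\dagger\Theta_jP_jf}{a_j^Tf}.$$
   - Find column $j$ of $C$ from $w=\sum_{i\le j}C_{ij}a_i$, with $C_{jj}=1$ in the unit case.
   - Replace $X$ by $X-a_jw^T$.
3. Output $C$.

Like $\Omega$, the output is independent of $b$. We make no claim about its sensitivity to noise or rounding.

## 6. Examples

### 6.1. Tanabe's problem

The first test matrix of [3] is
$$A=\begin{pmatrix}1&3&2&-1\\1&2&-1&-2\\1&-1&2&3\\2&1&1&1\\5&5&4&1\\4&-1&5&7\end{pmatrix}.$$
It annihilates $(-2,3,-2,3)^T$. In the first three columns, rows 1–3 have determinant $-12$ and rows 4–6 have determinant $24$. So each triple spans $\mathcal V$, which gives $F_j=0$ for $j\le3$ and $E_{j-1}=0$ for $j\ge4$. Thus $\gamma_1=0$, and a unit upper triangular $C$ solves this problem in one step.

The same reasoning shows that Theorem 4.5 needs independence. For small $\varepsilon>0$, the four rows $(\cos j\varepsilon,\sin j\varepsilon)$, $1\le j\le4$, have $\gamma=\gamma_1=0$, while $\sigma=\cos^3\varepsilon$ tends to $1$.

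### 6.2. The extremal problem

Fix $0<q<1$ and keep the notation (4.1). Rows are not assumed to be normalized here. Let $S$ be the $m\times m$ matrix with ones on the first subdiagonal, and put
$$f(z)=\Big(\frac{1+z}{1-z}\Big)^\alpha,\qquad R=f(S),\qquad W=\frac{R+R^T}2,\qquad J=\operatorname{diag}(1,-1,1,\dots).$$
The Taylor coefficients of $\log f$, and hence of $f$, are nonnegative. So $W$ is an entrywise nonnegative symmetric Toeplitz matrix with unit diagonal. Let $\Lambda$ be its largest eigenvalue. Note also that $R^{-1}=f(-S)=JRJ$.

**Lemma 6.1.**

1. *$W$ is positive definite, and $R=W^{1/2}(I+Z)W^{1/2}$ with $Z^T=-Z$ and $\|Z\|\le q/c$.*
2. *$c^2W^{-1}\preceq JWJ\preceq W^{-1}$.*
3. *$\Lambda\ge((m+1)/2)^\alpha$.*
4. *If $JW^{-1}J\preceq G\preceq c^{-2}W$ and $A=G^{1/2}$, then $\gamma(A)\le q$.*

*Proof.* For $x\in\mathbb C^m$ and $0<\kappa<1$,
$$x^*f(\kappa S)x=\int_{|z|=1}f(\kappa z)\Big|\sum_jx_jz^j\Big|^2\frac{|dz|}{2\pi}.$$
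The right side lies in the sector $|\arg w|\le\pi\alpha/2$. Letting $\kappa\to1$, we get
$$\frac qc\,W\pm\frac i2(R-R^T)\succeq0 .$$
Thus $W\succeq0$. A real null vector of $W$ would be annihilated by both matrices above, and hence by the invertible matrix $R$. This proves (1).

The symmetric part of $R^{-1}$ is $JWJ$. By (1) it also equals $W^{-1/2}(I+Z^TZ)^{-1}W^{-1/2}$. This proves (2).

The sum of the entries of $W$ is the coefficient of $z^{m-1}$ in
$$\frac{f(z)}{(1-z)^2}=\frac{(1+z)^\alpha}{1-z}\,(1-z)^{-1-\alpha}.$$
The coefficients of the first factor are at least $1$, since the numbers $\binom\alpha k$, $k\ge1$, start positive, alternate in sign and decrease in modulus. So the sum is at least the corresponding coefficient of $(1-z)^{-2-\alpha}$. Dividing by $m$ gives
$$\Lambda\ge\prod_{k=2}^m\Big(1+\frac\alpha k\Big)\ge\prod_{k=2}^m\Big(1+\frac1k\Big)^\alpha=\Big(\frac{m+1}2\Big)^\alpha .$$

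For (4), take the lower triangular matrix $T=c^2R^{-1}$. Then
$$T+T^T=2c^2JWJ,\qquad T^TGT\preceq c^2R^{-T}WR^{-1}=c^2JWJ,\qquad c^2G^{-1}\preceq c^2JWJ .$$
Hence $B=G^{1/2}TG^{1/2}$ satisfies (4.3), and the choice $C^TM=T$ gives $\|X_C\|\le q$. $\square$

We now use the two ends of the interval in Lemma 6.1(4) on complementary subspaces.

**Theorem 6.2.** *For every $m\ge2$ and $0<q<1$ there is a nonsingular $A\in\mathbb R^{m\times m}$ with $\gamma(A)\le q$ and the following properties.*

(i) *The Kaczmarz-Tanabe method satisfies*
$$\|Q^k\|\ge1-\frac{8k(1-q^2)}{m^\alpha}\quad(k\ge1),\qquad\text{and hence}\qquad1-\sigma^2\le\frac{16(1-q^2)}{m^\alpha}.$$

(ii) *Every Kaczmarz sweep that visits each row once, in any order and with any relaxation parameters $\omega_j\in(0,2)$, has contraction factor at least $1-4\sqrt{1-q^2}\,m^{-\alpha}$.*

*Proof.* First let $m$ be even. The reversal $\Pi$ commutes with $W$ and anticommutes with $J$. Define
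$$G=c^{-2}W\,\frac{I+\Pi}2+JW^{-1}J\,\frac{I-\Pi}2,\qquad A=G^{1/2}.$$
By Lemma 6.1(2), $G$ lies in the interval of Lemma 6.1(4). So $\gamma(A)\le q$.

The matrix $W$ has a nonnegative eigenvector for $\Lambda$. After symmetrizing and normalizing it, we have a unit vector $u$ with $Wu=\Lambda u$ and $\Pi u=u$. Put $v=Ju$, so that $\Pi v=-v$. Then
$$Gu=c^{-2}\Lambda u,\qquad Gv=\Lambda^{-1}v,\qquad \frac1{2c^2}\le G_{jj}\le\frac1{c^2}.\tag{6.1}$$
The lower bound on $G_{jj}$ holds because the first summand of $G$ has diagonal entries $(1+W_{j,m+1-j})/(2c^2)$, and the second is positive semidefinite. Also $\Lambda\ge m^\alpha/2$.

(i) Let $\widehat A=M^{1/2}A$ and $\widehat A\widehat A^T=I+L+L^T$. By (6.1),
$$\|\widehat Av\|^2=\Lambda^{-1}\sum_j\frac{v_j^2}{G_{jj}}\le\delta:=\frac{2c^2}\Lambda .$$
The vector $w=\widehat A^{-T}v$ satisfies $w^T\widehat Av=1$, so $\|w\|^2\ge1/\delta$. The symmetric part of $I+L$ is at least $\frac12I$. By (2.1),
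$$\|(I-Q)^{-1}\|\ge v^T(I-Q)^{-1}v=w^T(I+L)w\ge\frac1{2\delta}.$$
On the other hand, $(I-Q)^{-1}=(I+Q+\dots+Q^{k-1})(I-Q^k)^{-1}$ has norm at most $k/(1-\|Q^k\|)$. Therefore
$$1-\|Q^k\|\le2k\delta\le8kc^2m^{-\alpha}.$$
The second claim follows from $1-\sigma^2\le2(1-\sigma)$.

(ii) As in (2.1), the sweep has error operator $I-A^TY^{-1}A$. Here $Y_{jj}=G_{jj}/\omega_j$, $Y_{ji}=G_{ji}$ if row $i$ is visited before row $j$, and the other entries are zero. Thus $Y+Y^T=G+\Delta$ with $\Delta$ diagonal.

Let $p$ be the contraction factor; we may assume $p<1$. Lemma 4.1, with $p$ in place of $q$ and $T=Y^{-1}$, gives
$$\frac{1-p}{1+p}\,G\preceq\Delta\preceq\frac{1+p}{1-p}\,G .$$
Since $u^T\Delta u=v^T\Delta v$, (6.1) implies
$$\frac{1-p}{1+p}\cdot\frac{\Lambda}{c^2}\le\frac{1+p}{1-p}\cdot\frac1\Lambda .$$
Hence $1-p\le2c/\Lambda\le4cm^{-\alpha}$.

For odd $m$, take the direct sum of the matrix of order $m-1$ and the $1\times1$ identity. All sweeps split along this sum, and the larger block still has $\Lambda\ge(m/2)^\alpha\ge m^\alpha/2$. So the same bounds hold. $\square$

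Theorems 4.5 and 6.2 prove (1.2). By Corollary 4.2, these matrices also have $1-\gamma_1^2\ge(1-q^2)/2$. The gain of order $m^\alpha$ is therefore available within the unit upper triangular class of [3].

**Remark 6.3.** Fix $q$ and let $m$ be even. By (6.1), the normalized Gram matrix has least eigenvalue at most $\delta$ and largest eigenvalue at least $\Lambda$. Hence $\|L\|\ge(\Lambda-1)/2$, and the right side of (1.3) is $O(m^{-3\alpha})$, as stated in the introduction.

Finally, the exponent is also sharp for the asymptotic rate of the forward method. The proof uses a Schur form argument of Kahan [17].

**Theorem 6.4.** *Fix $0<q<1$. The matrices $A=W^{1/2}$ satisfy $\gamma(A)\le q$ and*
$$1-\rho(Q)\le(4+o(1))\,m^{-\alpha}\qquad(m\to\infty).$$

*Proof.* The first claim follows from Lemma 6.1(4), since $\gamma$ is invariant under scaling. The rows of $A$ have unit length, and $I+L=(I+R)/2$. By (2.1),
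$$Y:=(I-Q)^{-1}=\tfrac12(W^{-1}+I+Z).$$
Lemma 6.1 gives $\|Y\|\ge\Lambda/2\ge m^\alpha/4$ and $\|Y-Y^*\|\le q/c$.

In a Schur basis, $Y$ is the sum of its diagonal and the strictly upper triangular part of $Y-Y^*$. By repeated halving, the latter is a sum of $\lceil\log_2m\rceil$ matrices, each made of blocks of $Y-Y^*$ in disjoint rows and columns. Hence
$$\rho(Y)\ge\frac{m^\alpha}4-\frac qc\lceil\log_2m\rceil .$$
Since $Q$ has an eigenvalue at distance $1/\rho(Y)$ from $1$, the claim follows. $\square$

## 7. Conclusion

The best one-step factor of a triangular standard form is determined exactly by the cuts of the row list, and so is the best asymptotic factor of its symmetric version. For $m$ independent equations, the Kaczmarz-Tanabe matrix loses at most a factor of order $m^{(2/\pi)\arcsin\gamma}$ in the contraction gap, and this order is attained. For dependent equations the loss can be unbounded already with four rows. We have not determined the best absolute constants in (1.2), and we have not treated inconsistent data.
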